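# Invert or Checkpoint: The Cost of the Backward Sweep in Backpropagation Through Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through time needs the hidden states of a recurrent network in reverse order. With little memory, they can be recomputed from checkpoints or recovered by inverting the core. We prove lower bounds for this backward sweep which depend only on how hard the given core is to invert. They apply to programs that know the core, may keep coded data in memory, and pay only for reading inputs.

For every controllable rational core we obtain a dichotomy in exact arithmetic. Either the previous state is a rational function of the current state and a bounded window of inputs, and a sweep of length $t$ takes linear time and constant memory; or, for every fixed $M$, arithmetic programs with $M$ registers need $\Omega(t^{1+1/M})$ reads. For the pre-activations of a tanh network with any invertible weight matrix, the checkpointing dynamic program is exactly optimal, at every length and memory budget, among exact programs built from arithmetic, roots and exponentials. For finite states we prove a corresponding bound from exponentially hard one-way permutations, without an oracle.

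## 1 Introduction

Recurrent neural networks (RNNs) produce their states from first to last, while backpropagation through time (BPTT) consumes them from last to first. Gruslys et al. (2016) use dynamic programming to find the cheapest policy for storing and recomputing states within a memory budget. Their method ignores what the network computes, and its optimality is relative to other policies of the same kind.

Knowing the network can help a great deal. A reversible core can be run backwards in linear time and constant memory (Gomez et al., 2017; MacKay et al., 2018). Is any other structure useful? A program might store combinations of many states, or exploit identities satisfied by the activation function. Techniques of this kind do defeat store-and-recompute lower bounds for other problems (Cook and Mertz, 2024).

The main contribution of this paper is a reduction that extracts an inverse of the core from any backward sweep that is too cheap. We apply it in three settings.

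- For controllable rational cores in exact arithmetic, it determines exactly which ones can be swept in linear time and constant memory. All others need polynomial overhead when memory is constant.
- For locally invertible analytic cores in exact arithmetic, it yields the checkpointing table itself as a lower bound, with memory measured in units of the advice needed to invert one step.
- For finite cores that are injective in the state, it yields the same table under a one-wayness assumption.

The bounds concern programs that deliver states in reverse order, with an extension to the input gradients of tanh networks. They do not cover methods that return only the summed weight gradient.

## 2 Background and related work

**Definition 1.** A **core** is a map $F:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R^d$ with a fixed initial state $h_0$. It defines the states $h_i=F(h_{i-1},x_i)$. A **backward sweep** has read-only access to $x_1,\dots,x_t$ and emits $h_t,\dots,h_1$ in this order. Emitted values cannot be read back.

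**Definition 2.** Fix a set of **primitives**: real-analytic functions on open domains, including $+,-,\times,\div$. A **formula** is a finite composition of primitives and real constants. We always assume that $F$ is given by formulas.

**Definition 3.** A **program with $M$ registers** is a finite decision tree acting on $M$ real numbers, initially zero. It has two kinds of step. An emission outputs a vector of formulas in the registers. An update reads at most one input $x_i$, evaluates formulas in the registers and that input, branches on their signs, and stores some of them in the registers. The **cost** is the worst-case number of reads.

The program may depend on $F$ and $t$. Work and scratch space within a step are free, as is the position in the tree. Our lower bounds require correctness only on some nonempty open set of input sequences. Our upper bounds for rational cores hold outside the zero set of a nonzero polynomial.

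### 2.1 Checkpointing

With $m$ slots, each holding one state, we can advance $y$ steps in one slot, sweep the later states with the other $m-1$ slots, emit $h_y$, and then sweep the earlier states with all $m$ slots. Each application of $F$ is one read. The best such policy costs

$$C(t,m)=\min_{1\le y\le t}\big[y+C(y-1,m)+C(t-y,m-1)\big],\tag{1}$$

where $C(0,m)=0$, and $C(t,0)=\infty$ for $t\ge1$. This is the BPTT-ISM recurrence of Gruslys et al. (2016). Its solution is the binomial cost of Griewank (1992), Grimm et al. (1996) and Griewank and Walther (2000):

$$C(t,m)=\sum_{r\ge0}\big(t-N(m,r)\big)_+,\qquad N(m,r)=\binom{m+r}{m}-1.\tag{2}$$

For fixed $m\ge1$ this is $\Theta(t^{1+1/m})$. Every core can be swept with $M$ registers at cost $C(t,\lfloor M/d\rfloor)$.

### 2.2 Reversible cores and earlier lower bounds

Maclaurin et al. (2015), Gomez et al. (2017) and MacKay et al. (2018) save memory by inverting each step. MacKay et al. also discuss what perfectly reversible RNNs are unable to learn. Our question is whether invertibility is necessary for the saving.

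The optimality results of Section 2.1, and the hash-chain bound of Coppersmith and Jakobsson (2002), concern programs that store states. Ben-Amram and Petersen (2006) prove a polynomial lower bound for backing up in a read-only linked list, where the successor map is unknown to the program. In our setting the map is fixed and known.

We borrow the idea of deducing the contents of memory from a program's future accesses. It appears in the oracle arguments of Frank and Ammer (2017) and Dwork et al. (2005). Frank and Ammer also raise the possibility of replacing the oracle by a one-way function, for the different problem of reversible simulation. Measuring information by Jacobian rank goes back to Abelson (1980), and describing discrete-time systems by fields with a shift goes back to Fliess (1990). We know of no earlier classification of cores by the cost of their backward sweep.

## 3 Backward sweeps without an inverse

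Two scalar cores illustrate the results. For $F(h,x)=2h+x$, one register and $2t-1$ reads suffice, because $h_{i-1}=(h_i-x_i)/2$. For $F(h,x)=h^2+x$, the inverse needs a square root. We will see that the cheapest arithmetic program with $M$ registers then costs exactly $C(t,M)$.

### 3.1 Ladders

Record an execution as a sequence of events "read $a$" and "emit $b$". A **cut** is a position between steps. A set $A$ of indices is **swept** if its elements are emitted once each, in decreasing order.

**Definition 4.** A **ladder of height $k$** in a swept set $A$, at a cut $s$, consists of elements

$$b_1\ge a_1>b_2\ge a_2>\dots>b_k\ge a_k$$

of $A$ such that each $b_j$ is emitted after $s$, and $a_j$ is not read between $s$ and the emission of $b_j$.

At each rung the program produces $h_{b_j}$ without looking at $x_{a_j}$, and it later produces a state from before time $a_j$. Unless its memory at the cut already held enough information, it has inverted a step. Hardness of inversion therefore limits the height of ladders. The following proposition turns that limit into the exact checkpointing cost.

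**Proposition 1.** *Suppose a swept set $A$ has no ladder of height $m+1$ at any cut, and no ladder of height $1$ at the initial cut. Then, for each $r\ge0$, at most $N(m,r)$ elements of $A$ are read $r$ times or fewer. In particular, there are at least $C(|A|,m)$ reads.*

The proofs of this and the following results are in the appendices.

### 3.2 A dichotomy for rational cores

Here the only primitives are $+,-,\times,\div$, and we assume that every $h_i$ is a well-defined rational function of the inputs.

**Definition 5.** A rational core is **controllable** if, for some $\ell$, the Jacobian of $h_\ell$ with respect to $x_1,\dots,x_\ell$ has rank $d$ somewhere. It is **window-reversible** if there is a rational map $B$ with

$$h_{n-1}=B(h_n,x_{n-d},\dots,x_n)\tag{3}$$

identically in the independent variables $h_{n-d-1},x_{n-d},\dots,x_n$.

Window-reversible cores may forget. For example, $F(h,x)=x$ discards its entire state and satisfies (3).

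**Theorem 1.** *Let $F$ be a controllable rational core, and consider arithmetic programs.*

1. *If $F$ is window-reversible, it can be swept with $d+dd'$ registers, $2t+O(1)$ reads and $O(t)$ operations.*
2. *Otherwise there is an integer $\lambda\ge1$, depending only on the core, such that for all $t$ and $M$ every backward sweep with $M$ registers costs at least $C(\lfloor t/\lambda\rfloor,M)$.*

Thus, at constant memory, a sweep of cost $t^{1+o(1)}$ exists only if the single identity (3) holds. No assumption is made on the rank of $\partial F/\partial h$. Some assumption on the inputs is needed: the core $F(h,x)=h^2$ violates (3), but its states are constants and require no reads.

### 3.3 Exact bounds for analytic cores

We now allow any set of primitives. A core is **locally invertible** if, for every $i\ge2$, the matrix $\partial_hF(h_{i-1},x_i)$ is nonsingular on a dense set of input sequences. A local inverse then exists, but it need not be a formula.

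**Definition 6.** The **inversion deficit** $\rho$ is the smallest codimension of a nonempty analytic submanifold $Z\subset\mathbb R^{d'}\times\mathbb R^n$, for any $n\ge0$, on which $F(E(x,y),x)$ is constant for some vector of formulas $E$.

The variables $y$ model advice. If a formula solves $F(h,x)=c$ for $h$ when given $n$ analytic functions of $x$, then their graph shows that $\rho\le n$.

**Theorem 2.** *Let $F$ be locally invertible with deficit $\rho\ge1$. Every backward sweep with $M$ registers costs at least $C(t,\lfloor M/\rho\rfloor)$.*

For $h^2+x$ with arithmetic primitives, $\rho=1$, because $c-x$ is not the square of a rational function. This proves the claim at the start of the section. For common activations we have the following.

**Theorem 3.** *Let $W$ be an invertible $d\times d$ matrix.*

1. *Let $F(h,x)=W\tanh(h)+x$, with arithmetic, roots and $\exp$ as primitives. Then $\rho=d$. For all $t$ and $M$, the optimal cost of a backward sweep is exactly $C(t,\lfloor M/d\rfloor)$.*
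2. *Let $F(h,x)=h+W\tanh(h)+x$, and allow $\log$ as well. Then $\rho\ge1$. If the entries of $W$ are algebraically independent over $\mathbb Q$, as they are for almost every $W$, then $\rho\ge\lfloor d/2\rfloor-\sqrt d$.*

The first core is the standard tanh RNN written in its pre-activations. Logarithms must be excluded there, since they invert it. The second core is its residual version. For almost every wide network of that form, even logarithms are worth at most a factor $2+o(1)$ in memory.

The bound also applies to programs that emit only gradients.

**Corollary 1.** *In the setting of Theorem 3(1), take the loss $v\cdot h_t$, where $W^\top v$ has no zero entry. Let $g_i$ be its gradient with respect to $x_i$. With $md$ registers, $m\ge2$, the optimal cost of emitting $g_t,\dots,g_1$ in this order lies between $C(t,m+1)-t$ and $C(t,m-1)$.*

### 3.4 Finite states

Let states and inputs range over finite sets, and let $F(\cdot,x)$ be injective for each $x$. A program is now a deterministic machine with running time at most $T$. It carries $M$ bits, control state included, from one step to the next.

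A **derived inverter** is a constant procedure, or a procedure $I(x)$ of the following form. It places $x$ at one position of an otherwise hard-wired input sequence and restarts the program from a hard-wired configuration. It runs for time at most $T$, takes a specified emitted value, and applies $F$ to it at most $t$ times.

**Theorem 4.** *Suppose that $\Pr_x[F(I(x),x)=c]\le\varepsilon$ for every state $c$ and every derived inverter $I$, where $x$ is uniform. For every $m\ge1$, the probability over uniform inputs that the program sweeps correctly with fewer than $C(t,m)$ reads is at most*

$$t\varepsilon+2^M(t^2\varepsilon)^{m+1}.$$

For example, let $F(h,x)=f(h)\oplus x$, where $f$ is an efficiently computable permutation of $\{0,1\}^w$. Assume that polynomial-size circuits invert $f$ with probability at most $2^{-\beta w}$ for large $w$. Let $t$, $T$ and the size of the program be polynomial in $w$, and fix $0<\beta'<\beta$. Then a program with $M\le\beta'(m+1)w$ beats $C(t,m)$ with probability only $2^{-\Omega(w)}$. If the assumption holds for every $\beta<1$, checkpointing is exactly optimal among such programs at $M=(m+\tfrac12)w$, for each fixed $m$ and large $w$.

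## 4 Discussion

### 4.1 Optimality

Gruslys et al. highlight a sequence of length 1000 processed with 5% of the usual memory. Equation (2) gives $C(1000,50)=1950$. By Theorem 3(1), no exact program built from arithmetic, roots and exponentials can sweep that tanh network with 1949 reads in the same memory. This holds at every width and for every invertible weight matrix.

A program that touches one coordinate of an input is charged a full read. The bounds do not rest on this convention. If each coordinate is charged separately, the same network needs at least $\frac d2\,C(t,\lfloor 2M/d\rfloor)$ scalar reads (Appendix C).

### 4.2 The role of the order

For a fixed core, real-time recurrent learning computes the summed weight gradient in one pass, with memory independent of $t$ (Williams and Zipser, 1989). Our theorems therefore cannot extend to that task as stated. For bidirectional networks, however, no order needs to be imposed.

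**Corollary 2.** *Run two locally invertible cores, each of deficit at least $\rho\ge1$, in opposite directions on disjoint coordinates of the inputs. A program with $M$ registers that emits all $t$ pairs of states, in any order, costs at least $\sum_{r\ge0}(t-N(m,r)^2)_+$, where $m=\lfloor M/\rho\rfloor$. For fixed $m\ge1$ this is $\Omega(t^{1+1/(2m)})$.*

### 4.3 Limitations

Theorems 1–3 concern exact arithmetic, so they do not exclude approximate inversion by iteration. Optimality is measured in reads, and the arithmetic performed per read may still be improvable. In Theorem 1(2), the upper and lower bounds differ by a factor $d$ in memory. We have not treated LSTM, GRU or ReLU cores.

## 5 Conclusion

For the classes of cores studied here, a backward sweep that is sufficiently cheaper than checkpointing contains an inverse of the core. This classifies the controllable rational cores that can be swept exactly in linear time and constant memory. It also shows that, for tanh networks with invertible weights and programs built from arithmetic, roots and exponentials, the checkpointing table is the true cost of the sweep.

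## A Ladders and the checkpointing cost

### A.1 The closed form

For completeness we verify the known formula (2). Put $N(m,-1)=-1$. For $m\ge1$ and $r\ge0$, Pascal's rule gives

$$N(m,r)=N(m,r-1)+N(m-1,r)+1.\tag{4}$$

By induction, the bracket in (1) equals $\sum_{r\ge0}[(u_r)_++(v_r)_+]$, where

$$u_r=y-1-N(m,r-1),\qquad v_r=t-y-N(m-1,r).$$

Since $u_r+v_r=t-N(m,r)$, the bracket is at least the sum in (2). Equality holds if $u_r$ and $v_r$ never have opposite signs.

Choose $s$ with $N(m,s-1)<t\le N(m,s)$. By (4), there is a $y\in[1,t]$ with

$$N(m,s-2)\le y-1\le N(m,s-1),\qquad N(m-1,s-1)\le t-y\le N(m-1,s).$$

Then $u_r,v_r\ge0$ for $r<s$, and $u_r,v_r\le0$ for $r\ge s$. ∎

### A.2 Proof of Proposition 1

We prove the following claim by induction on $m+r$.

*If a swept set $B$ has no ladder of height $m+1$, and each of its elements is read fewer than $r$ times after the emission of $\max B$, then $|B|\le N(m,r)$.*

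If $r=0$, then $B$ is empty. The same holds if $m=0$, since any element forms a ladder of height one just before its own emission.

Now let $m,r\ge1$ and $B\ne\emptyset$. Let $s_0$ be the cut just before the emission of $\max B$. Call $b\in B$ *covered* if every $a\in B$ with $a\le b$ is read between $s_0$ and the emission of $b$. The element $\max B$ is not covered. Let $b^*$ be the smallest uncovered element, with witness $a^*\le b^*$. Let $B^-$ and $B^+$ be the parts of $B$ strictly below and strictly above $b^*$.

If $B^-$ is nonempty, its maximum is covered. Every element of $B^-$ is then read between the emissions of $\max B$ and $\max B^-$, and so fewer than $r-1$ times afterwards. Hence $|B^-|\le N(m,r-1)$.

Suppose $B^+$ has a ladder of height $m$. If its cut precedes $s_0$, we may move the cut to $s_0$. Appending $(b^*,a^*)$ then gives a ladder of height $m+1$ in $B$, which is impossible. Hence $|B^+|\le N(m-1,r)$, and (4) proves the claim.

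As $A$ has no ladder at the initial cut, all its elements are read before $\max A$ is emitted. The claim therefore applies to the set of elements read at most $r$ times in total. Finally, the number of reads is at least

$$\sum_{r\ge0}\#\{a\in A:\ a\text{ is read more than }r\text{ times}\}\ \ge\ \sum_{r\ge0}\big(|A|-N(m,r)\big)_+.\qquad∎$$

### A.3 Fixing an execution

Let a real program be correct on an open ball of input sequences, and follow its tree from the root. Each tested function is analytic. Either it vanishes on the current ball, or it has a constant nonzero sign on a smaller ball. After finitely many steps we obtain a ball $U$ on which the program follows a single path. In Appendices B and C we consider only this path, along which the registers are analytic functions on $U$.

## B Proof of the dichotomy

We use three standard facts about fields of characteristic zero. In them, $K\subset L$, and $Y$ is algebraically independent over $L$.

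- **(F1)** Every subextension of a finitely generated extension is finitely generated.
- **(F2)** $L$ is algebraically closed in $L(Y)$. If $K$ is algebraically closed in $L$, then $K(Y)$ is algebraically closed in $L(Y)$.
- **(F3)** If $L/K$ is finite, then $[L(Y):K(Y)]=[L:K]$, and every field between $K(Y)$ and $L(Y)$ equals $K'(Y)$ for some $K\subset K'\subset L$.

Adjoining a vector means adjoining its coordinates. We write $x_{i:j}=(x_i,\dots,x_j)$.

### B.1 A stationary field

By controllability, the coordinates of $h_\ell$ are algebraically independent. So $F$ has Zariski-dense image, and the coordinates of $h_n$ are algebraically independent for every $n\ge\ell$.

For each $n\in\mathbb Z$, let $D_n=\mathbb R(h_n,x_{n+1},x_{n+2},\dots)$ be a rational function field in independent variables. Embed $D_n$ in $D_{n-1}$ by $h_n=F(h_{n-1},x_n)$, and let $\mathbb E=\bigcup_nD_n$. Shifting all indices is an automorphism of $\mathbb E$. We identify $D_\ell$ with the corresponding field of functions of the actual inputs.

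Let $P_j\subset\mathbb E$ be generated by all $h_i,x_i$ with $i\le j$. Then $\mathbb E=P_j(x_{j+1},x_{j+2},\dots)$, and these inputs are algebraically independent over $P_j$. The Jacobian in Definition 5 has rank $d$ for a generic initial state, because it does for $h_0$. Thus the coordinates of $h_{j+\ell}$ are algebraically independent over $P_j$.

**Proposition 2.** *There is a $q\in\{0,\dots,d\}$ with the following properties. Put $\hat h_n=(h_n,x_{n-q+1:n})$, and let $S_n$ be the algebraic closure of $\mathbb R(\hat h_n)$ in $\mathbb E$.*

1. *$\hat h_{n-1}$ is algebraic over $\mathbb R(\hat h_n,x_{n-q})$.*
2. *The degree $\kappa=[S_n:\mathbb R(\hat h_n)]$ is finite, and $S_n\subset\mathbb R(h_{n-p},x_{n-p+1:n})$ for some $p\ge q$. Neither $\kappa$ nor $p$ depends on $n$.*
3. *If $S_{n-1}\subset S_n(x_{n-q})$, then $F$ is window-reversible.*

*Proof.* (1) Let $\tau_j$ be the transcendence degree of $h_n$ over $\mathbb R(x_{n-j+1:n})$. It does not depend on $n$, it is nonincreasing in $j$, and $\tau_0=d$. Choose $q\le d$ with $\tau_q=\tau_{q+1}$.

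Over $Q=\mathbb R(x_{n-q:n})$, the vector $h_n$ has transcendence degree $\tau_{q+1}$. The vector $h_{n-1}$ has transcendence degree $\tau_q$ over $Q$, because $x_n$ is independent over $P_{n-1}$. Hence the extension $Q(h_n)\subset Q(h_{n-1})$ is algebraic.

(2) By (F2), $S_n\subset P_n$. Put $j=n-q-\ell$. The coordinates of $(h_{n-q},x_{n-q+1:n})$ are algebraically independent over $P_j$, and $\hat h_n$ is a rational function of them. The field $P_j$ is the increasing union of the rational function fields $\mathbb R(Y)$ with $Y=(h_i,x_{i+1:j})$, $i\le j$. Each such $Y$ is therefore algebraically independent over $\mathbb R(\hat h_n)$, and so over $S_n$.

By (F3), every finite subextension $L$ of $S_n/\mathbb R(\hat h_n)$ satisfies

$$[L:\mathbb R(\hat h_n)]=[P_jL:P_j(\hat h_n)].$$

The right side is at most the degree of the algebraic closure of $P_j(\hat h_n)$ in $P_n=P_j(x_{j+1:n})$. That degree is finite by (F1), so $\kappa$ is finite. Finitely many generators of $S_n\subset P_n$ lie in some $\mathbb R(h_{n-p},x_{n-p+1:n})$. The shift gives uniformity in $n$.

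(3) Under the hypothesis,

$$Q(h_n)\subset Q(h_{n-1})\subset S_{n-1}(x_n)\subset S_n(x_{n-q}).$$

The last field has degree at most $\kappa$ over the first. By (F3), the third has degree exactly $\kappa$ over the second. Hence $Q(h_n)=Q(h_{n-1})$, which gives identity (3) of Definition 5 because $q\le d$. ∎

### B.2 Proof of Theorem 1

Suppose first that $F$ is window-reversible. One forward pass leaves $h_t$ and $x_{t-d+1:t}$ in the registers. Given $h_n$ and $x_{n-d+1:n}$, emit $h_n$, read $x_{n-d}$, apply $B$, and shift the window. This is valid while $n-d-1\ge\ell$. The boundedly many remaining states are recomputed from $h_0$.

Now suppose that $F$ is not window-reversible. Put $\lambda=\ell+p+1$, and let $A$ be the set of positive multiples of $\lambda$ up to $t$. Relabel the events so that a read of $x_{n-q}$ is called "read $n$". By Proposition 1, it suffices to show that ladders in $A$ have height at most $M$, and that there are none at the initial cut.

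Take a ladder of height $k$, and let $R$ be the registers at its cut. They are rational functions of the inputs. The emitted values agree with the states on $U$, and hence as rational functions.

For $j\le k$, let $X_j$ consist of the coordinates of all inputs read between the cut and the emission of $b_j$, together with those of all $x_i$ with $a_j-q<i\le t$. Let $X_{k+1}$ consist of all input coordinates. These sets increase with $j$. Put $L_j=\mathbb R(R,X_j)$, so that $h_{b_j}\in L_j$.

We claim that $Y=X_{j+1}\setminus X_j$ is algebraically dependent over $L_j$. Suppose it is independent. Write $n=a_j$ and $x=x_{n-q}$. The ladder condition puts all coordinates of $x$ in $Y$.

The field $L_j$ contains $\hat h_{b_j}$ and all inputs after $x$. Repeated use of Proposition 2(1) shows that $\hat h_n$, and hence $S_n$, is algebraic over $L_j$.

The field $L_{j+1}=L_j(Y)$ contains $h_{n-p-1}$ and all later inputs. For $j<k$ this follows from $b_{j+1}\le n-\lambda$, and for $j=k$ it is immediate. Since $n-p-1\ge\ell$, Proposition 2(2) shows that $L_{j+1}$ contains $S_n$ and $S_{n-1}$. By (F2), $S_n\subset L_j$.

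Let $S'$ be the algebraic closure of $S_n$ in $L_j$. It is finite over $S_n$ by (F1). By (F2), $S'(x)$ is algebraically closed in $L_j(x)$, and so in $L_j(Y)$. Since $S_{n-1}$ is algebraic over $S_n(x)$, we obtain $S_{n-1}\subset S'(x)$.

By (F3), the compositum of $S_{n-1}$ and $S_n(x)$ equals $S''(x)$ for some $S_n\subset S''\subset S'$. This compositum lies in $D_\ell\subset\mathbb E$, where $S_n$ is algebraically closed. Thus $S''=S_n$, and $S_{n-1}\subset S_n(x)$. Proposition 2(3) now makes $F$ window-reversible, a contradiction. This proves the claim.

Consequently, the integer $\operatorname{trdeg}_{\mathbb R}L_j-|X_j|$ falls by at least one from each $j$ to the next. It equals zero at $j=k+1$. At $j=1$ it is at most $M$, and it is zero if the cut is initial. Hence $k\le M$, and no ladder exists at the initial cut. ∎

## C The lower bound for analytic cores

**Proof of Theorem 2.** Take a ladder of height $k$ in $\{1,\dots,t\}$, with registers $R$ at its cut. For $j\le k$, let $X_j$ consist of the input coordinates read between the cut and the emission of $b_j$, together with those of all $x_i$ with $i>a_j$. Let $X_{k+1}$ consist of all input coordinates.

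The state $h_{b_j}$ is a formula in $(R,X_j)$. The state $h_{a_j-1}$ is a formula in $(R,X_{j+1})$: run the core forward from $h_{b_{j+1}}$, or from $h_0$ if $j=k$.

Shrink $U$ so that each map $(R,X_j)$ has constant rank $\sigma_j$, and all the matrices $\partial_hF(h_{i-1},x_i)$ with $i\ge2$ are nonsingular. Fix $j$ and put $Y=X_{j+1}\setminus X_j$. This set contains the coordinates of $x_{a_j}$.

Let $\Lambda$ be a small connected piece of a level set of $(R,X_j)$. On $\Lambda$, the map $Y$ has constant rank $\sigma_{j+1}-\sigma_j$. Its image $Z$ is therefore an analytic submanifold of codimension

$$\delta_j=|Y|-(\sigma_{j+1}-\sigma_j).$$

On $\Lambda$, the state $h_{b_j}$ and all inputs after $x_{a_j}$ are constant. Since $\partial h_{b_j}/\partial h_{a_j}$ is nonsingular, $h_{a_j}$ is constant too. Substituting the constant values of $(R,X_j)$ turns the formula for $h_{a_j-1}$ into a formula $E(Y)$. Thus $F(E(Y),x_{a_j})$ is constant on $Z$, and $\delta_j\ge\rho$.

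Summing, and using $\sigma_{k+1}=|X_{k+1}|$, gives

$$k\rho\le\sum_{j=1}^k\delta_j=\sigma_1-|X_1|\le M.$$

At the initial cut $R$ is constant, so $\sigma_1=|X_1|$ and no ladder exists. Proposition 1 completes the proof. ∎

**Scalar reads.** Fix an integer $0\le\theta<\rho$, and record "read $a$" only at every $(\theta+1)$-st scalar access to $x_a$. In a ladder, $X_j$ then contains at most $\theta$ coordinates of $x_{a_j}$. They are constant on $\Lambda$, and appending them to $Y$ raises the codimension of $Z$ by at most $\theta$. So $\delta_j\ge\rho-\theta$, and there are at least $(\theta+1)\,C(t,\lfloor M/(\rho-\theta)\rfloor)$ scalar reads. Section 4.1 uses $\rho=d$ and $\theta=\lfloor d/2\rfloor$.

**Proof of Corollary 2.** Suppose that more than $N(m,r)^2$ indices are read at most $r$ times. By the Erdős–Szekeres theorem, more than $N(m,r)$ of them are emitted in monotone order. They form a swept set for one of the two cores, in that core's direction of time. Freeze the inputs of the other core. The argument above uses only the emissions that occur in the ladder, so the hypotheses of Proposition 1 hold for this set. This is a contradiction. Summing over $r$ gives the bound. ∎

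## D The deficit of tanh networks

We use the theorem of Ax (1971, Theorem 3). If analytic functions $f_1,\dots,f_\nu$ on a ball are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,e^{f_1},\dots,f_\nu,e^{f_\nu})\ge\nu+\operatorname{rank}(df_1,\dots,df_\nu).$$

Adjoining a function that raises the Jacobian rank also raises the transcendence degree. This gives the form we need.

**(Ax)** Let $L\supset\mathbb R$ be a field generated by analytic functions on a $D$-dimensional ball, with Jacobian rank $D$. Suppose it contains functions spanning a $\nu$-dimensional $\mathbb Q$-space modulo constants, together with their exponentials. Then $\operatorname{trdeg}_{\mathbb R}L\ge\nu+D$.

Both cores in Theorem 3 are locally invertible. For the first this is immediate. For the second, $\det(I+W\operatorname{diag}(\operatorname{sech}^2h))$ is analytic and tends to $1$ as all coordinates of $h$ grow, and $h_1,\dots,h_t$ form a coordinate system on the inputs.

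Let $Z\subset\mathbb R^d\times\mathbb R^n$ and $E$ be as in Definition 6, with codimension $\delta$ and constant value $c$. Shrink $Z$ to a coordinate ball, of dimension $D=d+n-\delta$. All functions below are functions on $Z$. Put $z=E(x,y)$ and $u_j=e^{2z_j}$.

List the calls to $\exp$ and $\log$ in $E$ in order of evaluation, as pairs $(f_i,e^{f_i})$ for $i=1,\dots,J$. Put

$$K_i=\mathbb R(x,y,f_1,e^{f_1},\dots,f_i,e^{f_i}).$$

The argument of call $i$ is algebraic over $K_{i-1}$, and $z$ is algebraic over $K_J$.

### D.1 Proof of Theorem 3(1)

Here $W\tanh z=c-x$, so $\mathbb R(x)=\mathbb R(u)$. All calls are to $\exp$. Hence $L=K_J(z)$ is algebraic over $\mathbb R(y,u,e^{f_1},\dots,e^{f_J})$.

Let $\nu$ be the dimension over $\mathbb Q$, modulo constants, of the span of the $z_j$ and the $f_i$. Their exponentials are algebraic over the exponentials of a basis, so $\operatorname{trdeg}L\le n+\nu$. By (Ax), $\operatorname{trdeg}L\ge\nu+D$. Thus $D\le n$, which means $\delta\ge d$.

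A single point with $n=0$ has codimension $d$, so $\rho=d$. Theorem 2 and checkpointing now give equal bounds. ∎

### D.2 Proof of Theorem 3(2)

Here $z+W\tanh z=c-x$. Let $\mu_i$ be the dimension of $\operatorname{span}_{\mathbb Q}(f_1,\dots,f_i)$ modulo constants. A call raises the transcendence degree by at most one, and it does not raise it when $\mu_i=\mu_{i-1}$. So $\operatorname{trdeg}K_i\le d+n+\mu_i$. Define

$$\Gamma_i=\{\xi\in\mathbb Q^d:\ \xi\cdot z\in\operatorname{span}_{\mathbb Q}(f_1,\dots,f_i)+\mathbb R\},\qquad\gamma_i=\dim\Gamma_i.$$

Let $\eta_i$ be the transcendence degree of $K_i(z,u)$ over $K_i$. By (Ax), $\operatorname{trdeg}_{\mathbb R}K_i(z,u)\ge(\mu_i+d-\gamma_i)+D$. Therefore

$$\eta_i\ge d-\gamma_i-\delta.\tag{5}$$

The sequence $\gamma_i$ rises by at most one per call. The map $x$ has rank at least $d-\delta$ on $Z$. It is a function of $z$, whose rank is at most $d-\gamma_0$. Hence $\gamma_0\le\delta$. At the other end, both $z$ and $\tanh z=W^{-1}(c-x-z)$ are algebraic over $K_J$. So $\eta_J=0$, and $\gamma_J\ge d-\delta$.

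The derivations $\partial$ of the field $K_i(z,u)$ that vanish on $K_i$ form a vector space of dimension $\eta_i$. Each is determined by the vector $\omega=(\partial u_j/u_j)_j$, because

$$\partial z=-W\Delta\omega,\qquad\Delta=\operatorname{diag}\big(2u_j/(u_j+1)^2\big).$$

For an integer vector $\xi\in\Gamma_i$, both $\xi\cdot z$ and $\prod_ju_j^{\xi_j}$ are algebraic over $K_i$. Thus $\xi^\top W\Delta\omega=0$ and $\xi^\top\omega=0$. If the rows of $G$ form a basis of $\Gamma_i$, then (5) gives

$$\operatorname{rank}\begin{pmatrix}G\\GW\Delta\end{pmatrix}\le\gamma_i+\delta.\tag{6}$$

*The bound $\rho\ge1$.* Suppose $\delta=0$, and let $i$ be the first index with $\gamma_i=1$. By (5), $\eta_{i-1}=d$, so every $\omega$ arises from a derivation over $K_{i-1}$. Take a nonzero integer vector $\xi\in\Gamma_i$. One of $f_i$ and $e^{f_i}$ is algebraic over $K_{i-1}$. Hence so is one of $\xi\cdot z$ and $\prod_ju_j^{\xi_j}$. This forces $\xi^\top W\Delta=0$ or $\xi=0$, a contradiction.

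*The bound for algebraically independent weights.* Put $\gamma=\lfloor d/2\rfloor$. We may assume $\delta\le\gamma$, and then $\gamma_i=\gamma$ for some $i$. Evaluate $\Delta$ at a point of $Z$. This gives a real invertible diagonal matrix for which (6) still holds.

Let the columns of a rational matrix $H$ form a basis of $\ker G$, and write $\operatorname{rank}(GW\Delta H)=\gamma-g$. The left side of (6) equals $2\gamma-g$, so $\delta\ge\gamma-g$.

The linear map $W\mapsto GW\Delta H$ is defined over $\mathbb Q(\Delta)$ and is onto the space of $\gamma\times(d-\gamma)$ matrices. Those of rank at most $\gamma-g$ form a variety of codimension $g(d-2\gamma+g)\ge g^2$. So the entries of $W$ have transcendence degree at most $d^2-g^2$ over $\mathbb Q(\Delta)$. That degree is at least $d^2-d$, since $\Delta$ has only $d$ nonzero entries. Hence $g\le\sqrt d$. ∎

### D.3 Proof of Corollary 1

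We have $g_t=v$ and

$$g_{i-1}=(1-\tanh^2h_{i-1})\odot W^\top g_i.$$

A sweep with $m-1$ slots, together with one slot for the gradient, gives the upper bound.

For the lower bound, use $h_1,\dots,h_t$ as coordinates. If $W^\top g_i$ has no zero entry, then the values of $g_{i-1}$ fill an open set as $h_{i-1}$ varies. By downward induction, no entry of any $W^\top g_i$ vanishes identically. Shrink $U$ so that these entries, and those of $h_1,\dots,h_t$, have constant nonzero signs.

On $U$, the vector $\tanh h_{i-1}$ is obtained from $g_i$ and $g_{i-1}$ by arithmetic and square roots. Give the program $d$ extra registers that hold the last emitted gradient. When it is about to emit $g_{i-1}$, read $x_i$, place $h_i=W\tanh h_{i-1}+x_i$ in the extra registers, and emit it. Then overwrite the extra registers with $g_{i-1}$. One final read gives $h_1$.

This is a backward sweep with $(m+1)d$ registers and $t$ additional reads, so Theorem 3(1) applies. ∎

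## E The lower bound for finite states

**Proof of Theorem 4.** Fix a configuration and indices $b_1\ge a_1>\dots>b_k\ge a_k$. Draw the inputs uniformly, start the program in this configuration, and run it for time at most $T$. Call the run *successful* if it emits the true states $h_{b_1},\dots,h_{b_k}$ in order, and for each $j$ it does not read $x_{a_j}$ before emitting $h_{b_j}$. We show that success has probability at most $\varepsilon^k$.

Let $y_j$ be the value emitted for index $b_j$, and put $b_{k+1}=0$ and $y_{k+1}=h_0$. Reveal the inputs in stages. At stage $j$, continue the run until $y_j$ is emitted, revealing every input it reads. Then reveal all $x_i$ with $i>a_j$. Declare failure if the emission does not occur or if $x_{a_j}$ has been read. Conditional on what has been revealed, the remaining inputs are independent and uniform. Unless failure has been declared, they include $x_{a_j}$.

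Let $\mathcal D_j$ be the event that $y_{j+1}$ is produced, and that running the core from $y_{j+1}$ on $x_{b_{j+1}+1},\dots,x_{b_j}$ yields $y_j$. Success implies every $\mathcal D_j$. For $j<k$, the event $\mathcal D_j$ is decided by the end of stage $j+1$.

Condition on a history through stage $j$ without failure, and also on all inputs except $x=x_{a_j}$. By injectivity, at most one state $c$ is carried to $y_j$ by the inputs $x_{a_j+1},\dots,x_{b_j}$. Let $I(x)$ run the program to obtain $y_{j+1}$ and then advance this value to time $a_j-1$. This is a derived inverter, and for $j=k$ it is constant. The event $\mathcal D_j$ implies $F(I(x),x)=c$, so its conditional probability is at most $\varepsilon$. Multiplying over the stages gives $\varepsilon^k$.

Now consider the actual execution. If it is correct and has a ladder of height $m+1$, then its input makes the restarted run successful for one of at most $2^M$ configurations and $t^{2(m+1)}$ choices of indices. This has probability at most $2^M(t^2\varepsilon)^{m+1}$.

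If it is correct and has a ladder of height one at the initial cut, we may take $b_1=t$. There is one configuration and there are $t$ choices of $a_1$, so this has probability at most $t\varepsilon$.

Every other correct execution makes at least $C(t,m)$ reads, by Proposition 1. ∎
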